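# Planar max-cut by matching in the medial graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum cut splits the nodes of an edge-weighted graph into two classes, one possibly empty, so that the edges between the classes have the largest total weight. In a planar graph with $n$ nodes and arbitrary real weights, it can be found with $O(n^{3/2}\log n)$ unit-cost operations. The usual proofs replace each node of the dual graph by a gadget and then call the planar matching algorithm of Lipton and Tarjan. We keep the matching algorithm and remove the gadgets. In a triangulation with an even number of nodes, cuts correspond one-to-one to perfect matchings of the medial graph. This correspondence, known from dimer models, follows from a short count and can be made to preserve weights. For $n\ge3$, the resulting matching instance is planar and has at most $3n-3$ nodes and $6n-6$ edges.

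## 1 Introduction

Splitting a weighted graph optimally into two parts is a basic task in circuit layout and in the physics of spin glasses. With weights of both signs, the maximization version MAX-CUT and the minimization version MIN-CUT are equivalent, and both are NP-hard.

Planar instances can be solved by matching. Hadlock [1] showed this for nonnegative weights. Shih, Wu, and Kuo [2] obtained the bound $O(n^{3/2}\log n)$ for arbitrary weights. They triangulate the graph, replace every dual node by seven nodes, and apply the algorithm of Lipton and Tarjan [3]. Barahona [4] treats the problem through Chinese postman tours. Liers and Pardella [5] reach the same bound by splitting dual nodes of large degree and expanding all nodes into copies of $K_4$. Their proof distinguishes cases by degree and by self-loops. Since their expanded graph need not be planar, they also have to adapt the matching algorithm.

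The simplest earlier proof we know uses Fisher's gadget [6], in the form given by Globerson and Jaakkola [7] and by Schraudolph and Kamenetsky [8]. One triangulates and expands every dual node into a triangle. The dual edges missed by a perfect matching then form an Eulerian subgraph, which is a cut by planar duality. The expanded graph is planar, so [3] applies. Bazzi [9] recently used this combination of tools to decode surface codes.

Here we match the edges of the triangulation directly with one another. Nothing is expanded or shrunk back, and the duality theorem for cuts and Eulerian subgraphs is not needed. In their place stands one pass over a spanning tree, which supplies a reference solution and also proves correctness. All case distinctions of [5] disappear. The triangle argument is already short, and the gain over it lies in structure and size rather than in length: there is no gadget, and the matching graph has half as many nodes. We use [3] as the earlier proofs do and make no attempt to simplify it.

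The underlying bijection is not new. Elser and Zeng [10] encoded dimer coverings of the kagome lattice by arrows and by spins relative to a reference covering. Misguich, Serban, and Pasquier [11] stated this for medial graphs of general cubic lattices. They also gave the count, and noted that an arrow is reversed exactly when the two adjacent spins differ. Kuperberg [12] counts these matchings through orientations as well. The spanning-tree pass is the customary construction of Kasteleyn's orientations [13]. In optimization, a reference orientation also underlies the $T$-join gadgets of Berman, Kahng, Vidhani, and Zelikovsky [14]. Our contribution is to assemble these ideas into a gadget-free proof of the theorems of [5].

Section 2 fixes the notation and states the two algorithms we cite. Section 3 describes the method, and Sections 4 and 5 establish its correctness and running time. Section 6 treats cuts with prescribed edges.

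## 2 Preliminaries

Let $G=(V,E)$ be a planar graph with $n$ nodes and weights $w:E\to\mathbb R$. After deleting loops and merging parallel edges by adding their weights, we may take $G$ to be simple. For $Q\subseteq V$, the *cut* $\delta(Q)$ consists of the edges with exactly one end in $Q$. As in [5], the empty cut is allowed. The weight of an edge set is the sum of the weights of its members. We maximize throughout, since MIN-CUT is obtained by negating $w$. Arithmetic operations and comparisons have unit cost.

A *triangulation* is a simple plane graph with $n\ge4$ nodes in which every face, including the outer one, is bounded by a triangle. It is connected, and by Euler's formula it has $3n-6$ edges and $2n-4$ faces. Every edge lies on two distinct faces, called its *sides*. Two edges have at most one side in common.

The *medial graph* $H$ of a triangulation has node set $E$, and $e,f\in E$ are adjacent in $H$ if they have a common side. To draw $H$, join the three edge midpoints inside every face. Thus $H$ is planar, with $3n-6$ nodes and $6n-12$ edges.

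A *matching* is a set of edges without common ends. It is *perfect* if it covers every node. We cite two classical results.

**(T)** A simple planar graph with $n\ge4$ nodes can be embedded and completed to a triangulation, by adding edges, in time $O(n)$ [15, 16].

**(M)** In a planar graph with $N$ nodes and real edge weights, a matching of maximum weight can be found in time $O(N^{3/2}\log N)$ [3]. (See [17] for an implementation of the augmentation step.)

## 3 The Algorithm

An *assignment* $a$ sends each edge $e$ of a triangulation to one of its two sides, $a(e)$. It is *even* if every face receives an even number of edges, that is, zero or two.

1. Add isolated nodes until the number of nodes is even and at least four. Complete the graph to a triangulation with edges of weight zero.
2. Find an even assignment $a_0$. For each edge $e$ and each side $F$ of $e$, put
$$c(e,F)=\begin{cases}0&\text{if }F=a_0(e),\\ w(e)&\text{otherwise.}\end{cases}$$
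3. Give each edge $ef$ of $H$ the weight $c(ef)=c(e,F)+c(f,F)$, where $F$ is the common side of $e$ and $f$. Find a perfect matching $M$ of $H$ of maximum weight.
4. Let $a_M(e)$ be the side that $e$ shares with its partner in $M$. Return
$$C_M=\{e\in E: a_M(e)\ne a_0(e)\}.$$

The nodes and edges added in Step 1 contribute nothing to the weight of a cut. Discarding them from an optimum cut therefore solves the original instance. From now on, $G$ and $n$ refer to the triangulation unless stated otherwise.

### 3.1 Example

Let $G=K_4$ with nodes $1,2,3,4$. Then $H$ is the octahedron, whose eight perfect matchings represent the eight cuts of $G$. Let $a_0$ send the edges $12,13$ to the face $123$, the edges $23,24$ to $234$, and the edges $14,34$ to $134$.

Consider the perfect matching $M$ with pairs $\{12,13\}$, $\{14,24\}$ and $\{23,34\}$. The edges that have changed sides are $14$, $24$ and $34$, so $C_M=\delta(\{4\})$. The three pairs have weights $0$, $w(14)+w(24)$ and $w(34)$, which add up to $w(C_M)$.

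## 4 Correctness of the Algorithm

We compare both matchings and cuts with even assignments.

**Perfect matchings are even assignments.** If $M$ is a perfect matching of $H$, then $a_M$ sends the edges to the faces in pairs, so it is even. Conversely, an even assignment gives a perfect matching by pairing the edges sent to the same face. These two constructions are inverse to each other.

**There are exactly $2^{n-1}$ even assignments.** Any face can be reached from any other by crossing edges. Hence we can connect the $2n-4$ faces by a rooted tree that crosses $2n-5$ edges of $G$. Assign the other $n-1$ edges arbitrarily.

Now visit the non-root faces, children before parents. When a face is visited, its only unassigned edge is the one leading to its parent. Exactly one choice for this edge makes the face even. At the end the root is even too, because the total number $3n-6$ of edges is even. So each of the $2^{n-1}$ initial choices has exactly one even completion. This procedure also carries out Step 2.

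**Even assignments differ from $a_0$ by cuts.** Start from $a_0$ and move every edge of a cut to its other side. A cut contains zero or two edges of each triangle, so the new assignment is even. Different cuts give different assignments. Since $G$ is connected, it has $2^{n-1}$ cuts. By the count above, every even assignment therefore arises in this way from exactly one cut.

It follows that $M\mapsto C_M$ is a bijection from the perfect matchings of $H$ to the cuts of $G$. It preserves weights, because $M$ covers each $e\in E$ exactly once:
$$c(M)=\sum_{e\in E}c\bigl(e,a_M(e)\bigr)=\sum_{e\in C_M}w(e)=w(C_M).$$
A heaviest perfect matching thus gives a heaviest cut, and we have proved the following.

**Theorem 1.** *For every planar graph with real edge weights, the algorithm of Section 3 returns a maximum cut. Applied to $-w$, it returns a minimum cut.*

## 5 Running-Time Analysis

Step 1 takes linear time by (T). So do the tree pass, the construction of $H$, and Step 4. The node partition is recovered by one traversal of $G$ that changes class whenever it uses an edge of $C_M$.

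For Step 3, add
$$W=1+\sum_{h\in E(H)}|c(h)|$$
to every edge weight of $H$. The $c$-weights of any two matchings differ by less than $W$. After the shift, a matching with more edges is therefore always heavier, while matchings of equal size keep their order. As $H$ has a perfect matching, a heaviest matching for the shifted weights is a heaviest perfect matching for $c$. Since $H$ is planar and has $O(n)$ nodes, (M) applies directly. This proves the time bound.

**Theorem 2.** *A maximum or minimum cut of a simple planar graph with $n$ nodes and arbitrary real edge weights can be computed in time $O(n^{3/2}\log n)$, with unit-cost arithmetic.*

Table 1 compares the graphs handed to the matching algorithm. Its first two rows are taken from [5].

| Construction | Nodes | Edges |
|---|---|---|
| Seven-node gadgets [2] | $14n-28$ | $21n-42$ |
| $K_4$ gadgets [5] | $8n-16$ | $15n-30$ |
| Triangle gadgets [6–8] | $6n-12$ | $9n-18$ |
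| Medial graph | $3n-6$ | $6n-12$ |

**Table 1.** Size of the matching graph for a triangulation with an even number $n$ of nodes.

For an arbitrary input with $n\ge3$ nodes, Step 1 adds at most one node. Hence $H$ has at most $3n-3$ nodes and $6n-6$ edges.

The method of [5] does not triangulate, but its graph is larger even on sparse inputs. Consider a connected simple input with $n\ge6$ nodes, $m$ edges and $r$ faces. A face of degree $d$ produces $\lfloor(d-1)/2\rfloor\ge(d-2)/2$ copies of $K_4$. Summing over the faces gives $k\ge m-r=n-2$ copies. The expanded graph thus has $4k\ge4n-8$ nodes and $6k+m+(k-r)\ge8n-16$ edges. Both numbers exceed ours.

## 6 Algorithmic Variants

Liers and Pardella give separate procedures for forcing an edge into the cut and for keeping it out. In the medial graph, these are the same operation.

**Theorem 3.** *In the setting of Theorem 2, let $I$ and $J$ be disjoint sets of edges. Within the same time bound, one can find a maximum or minimum cut among those that contain $I$ and avoid $J$, or determine that no such cut exists.*

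*Proof.* Each condition $e\in C_M$ or $e\notin C_M$ prescribes the side $a_M(e)$. Delete the two edges of $H$ at $e$ that lie in the other side. The remaining graph is planar, and by Section 4 its perfect matchings correspond exactly to the admissible cuts. Apply (M) with the shifted weights. The result is a heaviest perfect matching whenever a perfect matching exists. If the result is not perfect, there is no admissible cut. □

In particular, suppose $s$ and $t$ lie on a common face of the input graph. An optimum cut separating them is found by taking $I=\{st\}$ and $J=\emptyset$, after inserting $st$ with weight zero if it is absent.

## 7 Conclusion

On a triangulation with an even number of nodes, MAX-CUT is a weighted perfect matching problem on the medial graph. The proof uses only Euler's formula and one spanning tree. Together with planar matching, it gives the $O(n^{3/2}\log n)$ bound for all planar graphs with real weights. We have not run experiments, so it remains to be seen whether the smaller matching graph also saves time in practice.
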